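# How much the synchronization of spiking neurons reveals about average distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hasegawa found, within a dynamical mean-field approximation, that the synchronization ratio of diffusively coupled FitzHugh–Nagumo neurons does not involve the average distance $L$ of the network. We determine how much of this survives when the approximation is improved. We work in the weak-noise limit, with connected, undirected, unweighted networks of $N$ neurons and mean coordination number $Z$.

If two network ensembles have the same configuration-averaged synchronization ratio at every coupling strength, their average distances obey $L'\le\sqrt{NZL/2}$. For each fixed $Z\ge4$ and infinitely many $N$, ensembles of $Z$-regular networks attain this bound within a constant factor, for $L$ of any order between $\log N$ and $N$.

If the ratios agree only through order $m\le\sqrt N$ in the coupling strength, and degrees are bounded, then $L'=O(NL\log N/m)$. Pairs of individual networks attain the order $\min\{N,NL/m\}$. For individual networks agreeing at all orders we obtain separations of order $N^{1/3}$; in that case the optimal exponent, between $1/3$ and $1/2$, remains open.

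## I. INTRODUCTION

Small-world (SW) networks [1] combine high clustering with a short average distance. Their good synchronizability [2] has often been attributed to the latter. This explanation was questioned by Nishikawa *et al.* [3], and Atay *et al.* [4] showed that common network statistics need not control the spectral gap.

Hasegawa [5] studied the question for noisy FitzHugh–Nagumo (FN) neurons. His dynamical mean-field approximation (DMA) describes a network by $N$, $Z$, the clustering coefficient $C$ and the normalized mean-square degree $R$, averaged over coupling configurations. Since $L$ is absent from the resulting equations, he concluded that it does not cause the gain in synchronization. The DMA is, however, a low-order closure. A higher closure, or the exact synchronization ratio, might still determine $L$.

For linear dynamics, noisy synchronization is known to be related to effective resistances [6] and to counts of walks [7]. On trees, the Laplacian spectrum determines $L$ exactly [8,9], and Mohar [8] bounded $L$ for general graphs in terms of the spectral gap. Cospectral graphs may nevertheless have different diameters, both for the adjacency matrix [10] and for the distance matrix [11]. We know of no earlier determination of the largest possible discrepancy in $L$.

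Our purpose is to find this discrepancy as a function of the order of the closure. The upper bounds follow from classical resistance and test-function arguments. The main contribution is the construction of networks that attain them.

Section II introduces the model and states the theorems. Section III proves the bounds and gives the matching constructions, and Sec. IV discusses them. Two derivations are placed in appendices.

## II. NETWORKS OF FN NEURONS

### A. Adopted model

A *network* is a connected simple graph on $N\ge2$ vertices, with adjacency matrix $A$ and Laplacian $\Lambda$. Its average distance is $N^{-2}\sum_{i,j}\operatorname{dist}(i,j)$. An *ensemble* is a probability distribution on networks with the same $N$, and $\langle\cdot\rangle_c$ denotes its average. The quantities $L$ and $Z$ of an ensemble are such averages. An individual network is an ensemble with one member.

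Following [5], we consider

$$
\begin{aligned}
dx_i&=[F(x_i)-cy_i+I_i^{(c)}+I(t)]\,dt+\beta\,dW_i,\\
dy_i&=(bx_i-d\,y_i+e)\,dt ,
\end{aligned}\tag{1}
$$

where $F(x)=\kappa x(x-a)(1-x)$ and $\kappa,b,c,d>0$. The Wiener processes $W_i$ are independent, the input $I(t)$ is bounded, and all neurons start from the same deterministic state.

Unless stated otherwise, the coupling is diffusive: $I_i^{(c)}=-K(\Lambda x)_i$ with $K\ge0$. The sigmoid coupling is $I_i^{(c)}=J\sum_jA_{ij}\sigma(x_j)$, with $\sigma$ a logistic function.

Let $X=N^{-1}\sum_ix_i$, and let $\mu$ be its mean over noise and configurations. Let $\gamma$ and $\rho$ be the corresponding means of $N^{-1}\sum_i(x_i-\mu)^2$ and $(X-\mu)^2$. The synchronization ratio of [5] and its weak-noise limit at fixed $N$ are

$$
S=\frac{N\rho/\gamma-1}{N-1},\qquad S_0(t;K)=\lim_{\beta\to0}S .\tag{2}
$$

### B. Weak-noise equations

There is a function $g_t$, independent of the network, such that

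$$
S_0(t;K)=\frac1{N-1}\left[\frac{N g_t(0)}{\big\langle\sum_\lambda g_t(K\lambda)\big\rangle_c}-1\right].\tag{3}
$$

The sum runs over the eigenvalues of $\Lambda$. Equation (3) and the next lemma are derived in Appendix A.

We say that two ensembles *agree to order $m$* if they have the same $\langle\operatorname{tr}\Lambda^s\rangle_c$ for $0\le s\le m$. Agreement to all orders means that they have the same mean spectrum.

**Lemma 1.**

(i) Two ensembles with the same $N$ agree to order $m$ if and only if the Taylor expansions of $S_0(t;K)$ coincide through $K^m$ for all $t>0$.

(ii) They agree to all orders if and only if $S_0(t;K)$ coincides for all $t>0$ and $K\ge0$. Coincidence at one $t>0$, for an interval of $K$, is sufficient.

(iii) Ensembles of $Z$-regular networks that agree to all orders also have the same $S_0$ for sigmoid couplings.

For $Z$-regular networks, $R=1$ and $C=\langle\operatorname{tr}A^3\rangle_c/(NZ^2)$. On these networks the DMA therefore uses exactly the information of order three.

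### C. Summary of results

Implied constants below depend only on $Z$, and in Theorem 2 also on $k$.

**Theorem 1 (upper bounds).** Let two ensembles have average distances $L\le D$ and $L'$.

(a) If they agree to all orders, then
$$L'\le\sqrt{NZD/2}.\tag{4}$$

(b) If they agree to order $m$, where $1\le m\le\sqrt{ND}$, and all degrees are at most $\Delta$, then
$$L'\le 8\Delta\log_2(2N)\,\frac{ND}{m}.\tag{5}$$

**Theorem 2 (Eq. (4) is sharp).** Fix integers $Z\ge4$ and $k\ge1$. There is a constant $C_0$ with the following property. For every sufficiently large $N=(Z-3)2^\nu$ and every $D$ with $C_0\log N\le D\le N$, there are $Z$-regular networks $G_1,G_2,H_1,H_2$ on $N$ vertices such that
$$L(G_1),\,L(G_2)\le D,\qquad L(H_1)=\Omega(\sqrt{ND}),$$
and the ensembles $(G_1,G_2)$ and $(H_1,H_2)$, each with probabilities $\big(\frac{k}{k+1},\frac1{k+1}\big)$, agree to all orders.

**Theorem 3 (Eq. (5) is sharp up to the logarithm).** Fix $Z\ge4$. Let $N_0$ be sufficiently large, $1\le m\le\sqrt{N_0}$ and $D\ge\log N_0$. There are two individual $Z$-regular networks $G,H$ on $N=\Theta(N_0)$ vertices that agree to order $m$ and satisfy
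$$L(G)=O(D),\qquad L(H)=\Omega\big(\min\{N,ND/m\}\big).$$

**Theorem 4 (individual networks, all orders).** For infinitely many $N$ there are Laplacian-cospectral networks $G,H$ of each of the following kinds.

(a) Both are $Z$-regular, for any fixed $Z\ge4$, with $L(G)=O(\log N)$ and $L(H)=\Omega(N^{1/3}\log^{2/3}N)$.

(b) Both have the same degree sequence, with mean below $4$ and unbounded maximum. The diameter of $G$ is at most $8$, while $L(H)\ge N^{1/3}/4$.

All the $Z$-regular networks in these theorems have $C\ge(Z-4)(Z-5)/Z^2$. For the value $Z=10$ used in [5], this gives $C\ge0.3$.

## III. DERIVATION OF THE RESULTS

### A. Upper bounds

*Proof of Theorem 1(a).* The effective resistance between vertices $i$ and $j$ is
$$r_{ij}=\max_f\frac{(f_i-f_j)^2}{f^T\Lambda f},$$
with the maximum over nonconstant $f$. We use the classical facts [12]

$$
r_{ij}\le\operatorname{dist}(i,j),\qquad 
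\bar r:=\frac1{N^2}\sum_{i,j}r_{ij}=\frac2N\sum_{\lambda>0}\frac1\lambda .\tag{6}
$$

Taking $f=\operatorname{dist}(i,\cdot)$ gives $\operatorname{dist}(i,j)^2\le E\,r_{ij}$, where $E$ is the number of edges. Both ensembles have the same $\langle E\rangle_c=NZ/2$ and the same $\langle\bar r\rangle_c\le D$. The Cauchy–Schwarz inequality now gives Eq. (4). ∎

*Proof of Theorem 1(b).* Put $\nu=\lfloor\log_2N\rfloor$ and consider a network of diameter $\delta$.

Around any vertex, let $B_j$ be the ball of radius $jm$. Since $N<2^{\nu+1}$, some $j\le\nu$ has $|B_{j+1}|\le2|B_j|$. Let $f$ equal $1$ on $B_j$ and decrease linearly to $0$ at radius $(j+1)m$. At most $\Delta|B_j|$ edges contribute to its energy, so
$$f^T\Lambda f\le(\Delta/m^2)\|f\|^2 .$$

Place centers at spacing $2(\nu+1)m$ along a geodesic of length $\delta$. The resulting functions have disjoint, nonadjacent supports. By the min–max principle, at least $\delta/[2(\nu+1)m]-1$ nonzero eigenvalues are at most $\Delta/m^2$.

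Write $\lambda=2\Delta\sin^2\theta$, with $0\le\theta\le\pi/2$, and set
$$P(\lambda)=\frac{\sin^2m\theta}{m^2\sin^2\theta}.$$
This is a polynomial in $\lambda$ of degree $m-1$, with $0\le P(\lambda)\le2\Delta/(m^2\lambda)$. If $\lambda\le\Delta/m^2$, then $m\theta\le\pi/2$ and hence $P(\lambda)\ge4/\pi^2$.

The two ensembles have the same $\langle\sum_{\lambda>0}P(\lambda)\rangle_c$. Bound it below in the second ensemble, and above in the first by Eq. (6):
$$
\frac4{\pi^2}\left(\frac{L'}{2(\nu+1)m}-1\right)\le\frac{\Delta ND}{m^2}.
$$
Since $m\le ND/m$, Eq. (5) follows. ∎

### B. Ensembles agreeing to all orders

It suffices to construct all regular examples for $Z=4$. The Cartesian product with the complete graph on $Z-3$ vertices raises the degree to $Z$, preserves agreement to each order, and increases $L$ by less than $1$. It also supplies the stated clustering.

For regular networks we may work with adjacency spectra. Write $[G]$ for the adjacency spectrum of $G$, regarded as a formal sum. Let $p_j$ be the spectrum of a path on $j$ vertices with edge weights $2$. It consists of the $j$ numbers $4\cos[\pi i/(j+1)]$, whose squares sum to $8(j-1)$.

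*Proof of Theorem 2.*

**Step 1: two networks whose spectra differ by paths.** The spider-web graph $W(n,\ell)$ has vertices $(w,i)\in\{0,1\}^n\times\mathbb Z_\ell$ and edges
$$(w_1\dots w_n,\,i)\sim(w_2\dots w_ny,\,i+1),\qquad y\in\{0,1\}.$$
For even $\ell\ge4$ it is simple and 4-regular. Its diameter is at most $n+\ell$, and its average distance is at least $\ell/4$.

Its spectrum is known [13,14], and we recall the calculation. For $U\subseteq\{1,\dots,n\}$, put $\chi_U(w)=(-1)^{\sum_{i\in U}w_i}$. Summation over forward neighbors sends $\chi_U$ to $0$ if $n\in U$, and to $2\chi_{U+1}$ otherwise.

The empty set gives a cycle of length $\ell$ with edge weights $2$. The nonempty sets form chains of translates: one chain of length $n$, and $2^{n-j-1}$ chains of each length $j<n$. Each chain gives $\ell$ paths. With $N=2^n\ell$, therefore,

$$
[W(n,\ell)]=\{4,-4\}+2p_{\ell/2-1}+\ell p_n+\sum_{j<n}N2^{-j-1}p_j .\tag{7}
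$$

Let $N=2^\nu$, and let $\ell$ be a power of two with $8\le\ell\le N/2$. Take $H_1=W(n,\ell)$ and $G_1=W(\nu-2,4)$. Then

$$
[H_1]-[G_1]=2p_{\ell/2-1}-2p_1+\ell p_n-4p_{\nu-2}-\sum_{j=n}^{\nu-3}N2^{-j-1}p_j
=:\sum_ja_jp_j .\tag{8}
$$

Summing the series gives $\sum_jj|a_j|\le4n\ell$. The two graphs have equal numbers of vertices and of edges, so $\sum_jja_j=\sum_j(j-1)a_j=0$. Consequently

$$
[H_1]-[G_1]=\sum_{j\ge3}a_jq_j,\qquad q_j:=p_j-(j-1)p_2+(j-2)p_1 .\tag{9}
$$

**Step 2: a switch that adds exactly $q_j$.** A *cable* of length $j\ge3$ has layers $0,\dots,j+1$, each a copy of $\mathbb F_2^2$. It has at most $7j$ vertices. Each of its two end layers carries a 4-cycle.

Let $\chi_1,\chi_2,\chi_3$ be the nontrivial characters of $\mathbb F_2^2$. A link of type $r$ joins $u$ to $v$ in the next layer when $\chi_r(u)=\chi_r(v)$. It multiplies the constant function and $\chi_r$ by $2$, and annihilates the other two characters.

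The first and last links have type 3. In the *on* state, all $j-1$ inner links have type 1. In the *off* state, their types alternate between 1 and 2.

The span of $\chi_1,\chi_2$ on layers $1,\dots,j$ is invariant, whatever is attached to the end layers. The two states act identically on its orthogonal complement. On the span itself their spectra are $p_j+jp_1$ and $(j-1)p_2+2p_1$, respectively. Switching a cable on therefore changes the spectrum of the whole network by exactly $q_j$.

**Step 3: mounting the cables.** For every sufficiently large $M$ there is a simple 4-regular graph on $M$ vertices with diameter $O(\log M)$ [15]. We call it a *host*.

To mount a cable, choose an unused host edge $uv$ and an edge $u'v'$ in layer 0. Replace these two edges by $uu'$ and $vv'$. The graph remains simple and 4-regular. Each deleted host edge has a detour of length 5, and each cable vertex lies within distance $j+3$ of the host.

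Take $k|a_j|$ cables of each length $j\ge3$. They contain at most $28kn\ell=28kn2^{-n}N$ vertices. This is at most $N/2$ if $\ell/N$ is below a constant depending on $k$. Mount them on a host chosen so that the total number of vertices is $N$.

In $G_2$, switch on precisely the cables with $a_j>0$. In $H_2$, reverse every switch. By Eq. (9),
$$k[G_1]+[G_2]=k[H_1]+[H_2].$$

All but $2k$ cables have length $O(\log N)$, and those $2k$ have length below $\ell$. Hence
$$L(G_1)=O(\log N),\qquad L(G_2)=O(\log N+\ell^2/N),\qquad L(H_1)\ge\ell/4 .$$
Choose $\ell$ as the largest power of two below a sufficiently small constant times $\sqrt{ND}$. ∎

### C. Individual networks agreeing to order $m$

We first build long rings whose spectra are, to order $m$, sums of path spectra. The same paths are then realized as the new spectrum of a double cover of a small world $Y$. The cover is $G$, and $H$ is obtained by splicing the rings to $Y$.

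*Proof of Theorem 3.* We may assume $m\ge2$. Write $\equiv$ for equality of all power sums of degree at most $m$. Set

$$
\ell_0=\min\Big\{\frac{N_0D}{m},\frac{N_0}{32}\Big\},\quad
n=\Big\lfloor\log_2\frac{N_0}{\ell_0}\Big\rfloor,\quad
h=2(m+n)+1,\quad r=\Big\lceil\frac{\ell_0}{h}\Big\rceil .
$$

Then $n\ge5$ and $h^2=O(N_0)$. Also $h\le\ell_0$ for large $N_0$.

**Step 1: rings.** A cyclic word in the letters $1,\dots,i$ defines a 4-regular ring with layers $\{0,1\}^i$. The link labelled $s$ joins vertices in consecutive layers that agree outside bit $s$. It multiplies $\chi_U$ by $2$ if $s\notin U$, and by $0$ otherwise. Thus $U=\varnothing$ contributes a cycle. Every other $U$ contributes the paths left by cutting that cycle at the letters in $U$.

Let $\omega_i$ be the word $12\cdots i$ repeated $\lceil h/i\rceil$ times. Its length lies between $h$ and $2h$. Call $\omega_i\omega_{i-1}$ a *block*. For $2\le i<n$, let $T_i$ be the ring of one block. Let $T_n$ be the ring of $r$ blocks.

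The ring $T_n$ has $\Theta(\ell_0)$ layers and $\Theta(N_0)$ vertices. The total size $M=\sum_i|T_i|$ is at most $3|T_n|$.

In $T_i$, every letter below $i$ recurs within $i$ steps. All paths therefore have at most $n$ vertices, except for one *long* path per block. That path comes from $U=\{i\}$ and has between $h+1$ and $3h$ vertices.

Consider a closed walk on $\mathbb Z$ of length at most $m$ that visits $v$ sites. It has $j-v+1$ placements on a path with $j>m$ vertices, and $\ell$ placements on a cycle of length $\ell>m$. Modulo $\equiv$, we may thus delete each cycle and lengthen each long path by the length of its block. This gives

$$
\sum_{i=2}^n[T_i]\equiv\sum_jb_jp_j,\qquad 
\sum_jjb_j=M,\qquad \sum_j(j-1)b_j=\frac M2 ,\tag{10}
$$

with integers $b_j\ge0$. The last two identities are the power sums of degrees 0 and 2. There are $n-2+r$ long paths, each with between $h+1$ and $7h$ vertices.

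Any four consecutive letters of $T_n$ are distinct. At each link, therefore, $2^{n-3}$ sets $U$ start a two-vertex path and $2^{n-4}$ start a three-vertex path. Hence

$$b_2\ge M/24,\qquad b_3\ge M/48 .\tag{11}$$

**Step 2: the graph $Y$.** Let $V$ be the power of two with $M/96<V\le M/48$. Orient $W(\log_2V-2,4)$ forward, and call its vertices and edges *nodes* and *arcs*. Each node has two incoming and two outgoing arcs. Fix a spanning tree of depth $O(\log M)$.

Set aside $V$ copies of $p_3$ and $2V$ copies of $p_2$, as Eq. (11) permits. At most $M/2$ paths with $j\ge2$ remain in Eq. (10). Distribute them among the $V+1$ arcs outside the tree, with at most 48 on each arc.

Replace each node by a $2\times2$ array of vertices. Assign its rows to the incoming arcs and its columns to the outgoing arcs.

Replace an arc carrying $p_{j_1},\dots,p_{j_t}$ by a chain of $1+\sum_s(j_s-1)$ pairs of vertices. Join consecutive pairs completely, including the column at the tail and the row at the head. Each such $K_{2,2}$ is a link. Mark the first pair of the chain, and then the pairs at successive spacings $j_1-1,\dots,j_t-1$. In particular, the last pair is marked.

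The resulting graph $Y$ is connected, simple and 4-regular. The two end links of all the arcs number $4V$, which is the number of edges in the paths set aside. Thus $Y$ has $\sum_j(j-1)b_j=M/2$ links, and so it has $M$ vertices.

**Step 3: the small world $G$.** Give each end of each link the vector $(1,1)$, with one exception: at a marked pair, the outgoing link gets $(1,-1)$. If a link has end vectors $\varepsilon,\varepsilon'$, give its edge $uv$ the sign $\varepsilon(u)\varepsilon'(v)$.

Use the basis $(1,\pm1)/\sqrt2$ on each pair of a chain. The signed adjacency matrix then decouples at every marked pair. Between successive marks it gives the assigned paths $p_j$, and unused basis vectors give zeros.

At a node, there remain the four array vertices and one mode from each adjacent pair. The two incoming modes couple with weight $2$ to the normalized row indicators. The two outgoing modes couple likewise to the column indicators.

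Take sums and differences of these modes. The sums couple through the constant vector and give $p_3$. The differences couple to two orthogonal vectors and give $2p_2$. One zero remains.

Counting dimensions for the zeros, the signed spectrum is exactly $\sum_jb_jp_j$.

Let $G$ be the double cover of $Y$ defined by these signs. The spectrum of a double cover is the union of the unsigned and signed spectra [16]. Therefore

$$[G]\equiv[Y]+\sum_{i=2}^n[T_i].\tag{12}$$

Each marked pair lies on a 4-cycle of negative sign, so the two lifts of either of its vertices are within distance 4. Hence $G$ is connected and $L(G)=O(L(Y)+1)$.

In $Y$, the tree arcs connect all arrays within distance $O(\log M)$. Every arc has length $O(n)$, apart from at most $n+r$ arcs of length $O(h)$. It follows that

$$
L(G)=O\Big(\log M+\frac{(n+r)h^2}{M}\Big)
=O\Big(\log N_0+\frac{\ell_0m}{N_0}\Big)=O(D).
$$

**Step 4: the large world $H$.** Suppose a graph contains two disjoint copies of a layered stretch with at least $h$ links, whose inner layers have no other edges. *Splice* them by redirecting the middle links, so that each left half joins the other right half.

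This preserves the number of closed walks of every length at most $m$. Walks avoiding the middle links are unaffected. Walks using them stay inside the stretches, which form two disjoint copies of the same graph both before and after the splice.

In $T_i$, bit $i$ never changes along $\omega_{i-1}$. That stretch therefore consists of two disjoint strands. For $i\ge3$, each strand is a copy of the stretch $\omega_{i-1}$ of $T_{i-1}$. For $i=2$, each is a chain of $h$ links $K_{2,2}$, which also occurs in an arc of $Y$ carrying a long path.

Splice one strand of $T_2$ to this arc. For each $i\ge3$, splice one strand of $T_i$ to $T_{i-1}$. The resulting simple 4-regular graph $H$ has $N=2M$ vertices, and $[H]\equiv[G]$ by Eq. (12).

To check connectivity, first delete all the redirected links. The graph $Y$ stays connected because its affected arc is outside the tree. Each half of a stretch $\omega_i$ in $T_i$ contains every letter and is connected. These halves are joined through intact strands, and the two parts of a cut strand remain attached to them. Thus each $T_i$ also stays connected. The redirected links then join all the pieces.

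Finally, on $T_n$ let $f$ be the cyclic layer distance to the nearer layer of its spliced link. Put $f=0$ elsewhere. This function changes by at most 1 along every edge of $H$. It vanishes on $Y$, which contains half the vertices. Its mean is $\Omega(\ell_0)$ on $T_n$, which contains at least a sixth of them. Hence $L(H)=\Omega(\ell_0)$. ∎

Theorem 4 uses different constructions, which are given in Appendix B.

## IV. CONCLUSION AND DISCUSSION

For weak noise and fixed $Z\ge4$, the results lead to the following conclusions.

(1) No improvement of the DMA that retains only $O(\log N)$ spectral moments can distinguish $L=O(\log N)$ from $L=\Omega(N)$ in general. This holds already for individual regular networks.

(2) At order $m$, with $\log N\le m\le\sqrt N$, a regular small world can be imitated by a network with average distance of order $N\log N/m$. Among bounded-degree networks this is optimal within a factor $O(\log N)$.

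(3) The exact configuration-averaged ratio does constrain $L$, but only through a bound of order $\sqrt{NL}$. An ensemble consisting entirely of small worlds can have the same $S_0$ as an ensemble with average distance $\Theta(\sqrt{N\log N})$, for both diffusive and sigmoid couplings. No larger order is possible.

The pairs in item (2) are also very close at finite coupling. At fixed $t$, $K$ and $Z$, their values of $S_0$ differ by at most $(C_1/m)^m$, with $C_1$ independent of $N$ and $m$ (Appendix A).

Two limitations should be kept in mind. First, we claim no equality of synchronization ratios at nonzero noise. Second, the sharpness in item (3) uses the configuration average that enters the definition of $S$ in [5]. For two individual cospectral networks, Theorems 1 and 4 only place the optimal exponent between $1/3$ and $1/2$. We have not closed this gap.

## APPENDIX A: Derivation of Eq. (3) and Lemma 1

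At $\beta=0$, every neuron follows the single-neuron trajectory $(\bar x,\bar y)$. Let $z^\beta$ be the deviation of the network state from this trajectory, divided by $\beta$.

Since $F'$ is bounded above, the drift is one-sided Lipschitz. Itô's formula and Gronwall's inequality bound the sixth moment of $z^\beta$ on finite time intervals, uniformly for $\beta\le1$. Moreover, $z^\beta$ solves the linearized equation with an additional drift $O(\beta(|z^\beta|^2+|z^\beta|^3))$. It therefore converges in mean square to the centered solution of the linearized equation.

In an orthonormal eigenbasis of $\Lambda$, the voltage of mode $\lambda$ has variance $g_t(K\lambda)$. Here
$$g_t(u)=\int_0^t\phi(t,s;u)^2\,ds,$$
and $\phi$ is determined by
$$
\dot\phi=[F'(\bar x)-u]\phi-c\psi,\qquad \dot\psi=b\phi-d\,\psi,\qquad(\phi,\psi)\big|_{t=s}=(1,0).
$$
Thus
$$\frac{\gamma}{\beta^2}\to \frac1N\Big\langle\sum_\lambda g_t(K\lambda)\Big\rangle_c,\qquad \frac{\rho}{\beta^2}\to \frac{g_t(0)}N,$$
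which is Eq. (3). The function $g_t$ is entire and is positive on the real axis.

*Part (i).* The coefficient of $K^s$ in the denominator of Eq. (3) is $g_t^{(s)}(0)\langle\operatorname{tr}\Lambda^s\rangle_c/s!$. Rescaling time shows that, as $t\to0$,
$$t^{-1}g_t(v/t)\to\int_0^1e^{-2v\tau}\,d\tau$$
locally uniformly in complex $v$. Hence each $g_t^{(s)}(0)$ is nonzero for small $t$, which proves (i).

*Part (ii).* For $u\ge0$, the quantity $b\phi^2+c\psi^2$ is bounded on finite time intervals, uniformly in $u$. Variation of constants gives $|\phi|\le e^{-u(t-s)}+O(1/u)$. Thus $g_t(u)\to0$ as $u\to\infty$, so $g_t$ is not a polynomial.

Let $w(\lambda)$ be the difference of the mean multiplicities in the two ensembles. It has finite support. Coincidence of $S_0$ on an interval of $K$ forces $\sum_\lambda w(\lambda)\lambda^s=0$ for infinitely many $s$. The largest positive $\lambda$ with $w(\lambda)\ne0$ would dominate this sum, so there is none. Also $w(0)=0$ by connectivity. The converse follows from Eq. (3).

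*Part (iii).* On $Z$-regular networks with sigmoid coupling, the common trajectory has the extra input $JZ\sigma(\bar x)$. The same linearization applies, with $-K\lambda$ replaced by $J\sigma'(\bar x)(Z-\lambda)$. Again only the mean spectrum enters. ∎

Gronwall's inequality also gives $|g_t(u)|=O(e^{2t|u|})$ for complex $u$. By Cauchy's estimate, the Taylor remainder of order $m$ on $[0,2KZ]$ is at most $(\mathrm{const}/m)^m$. Since $g_t$ is bounded below on that interval, Eq. (3) gives the estimate quoted in Sec. IV.

## APPENDIX B: Proof of Theorem 4

*Part (a).* We apply Sunada's method [17] to the classical pair of actions on vectors and covectors. On $(x,y)\in\mathbb F_2\times\mathbb F_2^n$, define four linear maps:

- $g_1$ shifts the coordinates of $y$ cyclically;
- $g_2$ adds $y_2$ to $y_1$;
- $g_3$ adds $y_1$ to $x$;
- $g_4$ adds $x$ to $y_1$.

Their conjugates and commutators include all elementary matrices. They therefore generate $GL_{n+1}(\mathbb F_2)$.

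Put $\ell=n2^n$. On a host with $n4^n$ vertices, mount one cable of length 3 and one of length $\ell$. Orient three edges of the far 4-cycle of the short cable and label them $g_1,g_2,g_3$. Orient one edge of the far 4-cycle of the long cable and label it $g_4$. All other edges carry the identity, and they form a connected spanning subgraph.

Let $G$ and $H$ be the covers whose sheets are the nonzero vectors and the nonzero covectors, respectively. Crossing a labelled edge applies its label to the sheet. Both covers are connected and 4-regular, with $N=\Theta(n8^n)$ vertices.

An invertible matrix fixes equally many vectors and covectors. Every closed walk in the base therefore has equally many closed lifts in $G$ and $H$, so the covers are cospectral.

Any $(x,y)$ with $y\ne0$ can be brought to $(0,1\cdots1)$ in $O(n)$ moves using $g_1^{\pm1},g_2,g_3$. First rotate until $y_2=1$. Then repeatedly make $y_1=1$ and shift it into position 2. Finally correct $x$. Each move takes $O(1)$ steps within the lifts of the short cable.

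In $G$, consequently, all vertices are within distance $O(n)$ of a fixed root, except those over the long cable or in the sheet $(1,0)$. These exceptions form a fraction $O(2^{-n})$ of the vertices and lie within distance $O(\ell)$ of the root. Hence $L(G)=O(n)$.

In $H$, the value of a covector at $(1,0)$ can change only across the edge labelled $g_4$. This splits the lifts of the host into two sets at distance at least $2\ell$. Each set contains a fraction $1/2-o(1)$ of all vertices. Hence
$$L(H)=\Omega(\ell)=\Omega(N^{1/3}\log^{2/3}N).\qquad∎$$

*Part (b).* We first construct two multigraphs on $2n$ nodes with the common Laplacian spectrum

$$
\{2s(s+1):0\le s<n\}\ \cup\ \{2s(4n-3s+3):1\le s\le n\}.\tag{B1}
$$

The first has two nodes at each position $x=1,\dots,n$. Join each node at $x$ to each node at $x+1$ by $x(n-x)$ edges. Join the two nodes at $x$ by $u_x=x(2n-x+1)+n+1$ edges.

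On functions of position, the Laplacian maps $x^s$ to $2s(s+1)x^s$ plus terms of lower degree. This is the classical difference operator of the discrete Chebyshev polynomials, and it gives the first set in Eq. (B1). The antisymmetric function at position $x$ has eigenvalue
$$2[x(n-x)+(x-1)(n-x+1)+u_x]=2x(4n-3x+3),$$
which gives the second set.

For the second multigraph, start with two nodes joined by $4n$ edges. For $s=n-1,\dots,1$ in turn, add an isolated node, and then an apex joined to every node present by $4s$ edges.

By the usual formula for a cone, this step raises each earlier nonzero eigenvalue by $4s$ and creates the eigenvalues $4s$ and $8s(n-s+1)$. The initial eigenvalue $8n$ is the latter expression at $s=n$. Later steps add $2s(s-1)$, so the final spectrum is again Eq. (B1).

All eigenvalues, and hence all degrees, are at most $8n^2$. For either multigraph, put $Q=9n^2I-\Lambda$. This is a nonnegative integer matrix with positive diagonal and row sums $9n^2$.

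Take two copies of the node set as *hubs*. Join hubs $i$ and $j'$ by $Q_{ij}$ internally disjoint paths of length 2. The resulting network has $4n$ hubs of degree $9n^2$ and $18n^3$ vertices of degree 2.

If $B$ is the incidence matrix between these two classes, then
$$BB^T=9n^2I+\begin{pmatrix}0&Q\\Q&0\end{pmatrix}.$$
The network Laplacian has diagonal blocks $9n^2I$ and $2I$, and off-diagonal blocks $-B$ and $-B^T$. Its spectrum is determined by the singular values of $B$. The two networks are therefore cospectral.

Let $G$ come from the second multigraph. Its last apex is adjacent to every other node. Any two hubs of $G$ are thus within distance 6, and the diameter is at most 8.

Let $H$ come from the first multigraph. Assign each degree-2 vertex the position of its unprimed neighbor. Every position then has equally many vertices, and vertices at positions $x,x'$ are at distance at least $2|x-x'|-2$. Since $N=18n^3+4n$,
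$$L(H)\ge\frac{2(n^2-1)}{3n}-2\ge\frac{N^{1/3}}4$$
for all sufficiently large $n$. ∎

## References

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] M. Barahona and L. M. Pecora, Phys. Rev. Lett. **89**, 054101 (2002).

[3] T. Nishikawa, A. E. Motter, Y.-C. Lai and F. C. Hoppensteadt, Phys. Rev. Lett. **91**, 014101 (2003).

[4] F. M. Atay, T. Bıyıkoğlu and J. Jost, Physica D **224**, 35 (2006).

[5] H. Hasegawa, *Synchronizations in small-world networks of spiking neurons: Diffusive versus sigmoid couplings*, Phys. Rev. E **72**, 056139 (2005).

[6] G. Korniss, arXiv:cond-mat/0609098.

[7] J. T. Lizier, F. Bauer, F. M. Atay and J. Jost, arXiv:2305.10509.

[8] B. Mohar, Graphs Combin. **7**, 53 (1991).

[9] R. Merris, Linear Multilinear Algebra **25**, 291 (1989).

[10] W. H. Haemers and E. Spence, Linear Multilinear Algebra **39**, 91 (1995).

[11] A. Abiad *et al.*, arXiv:1609.06911.

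[12] D. J. Klein and M. Randić, J. Math. Chem. **12**, 81 (1993); I. Gutman and B. Mohar, J. Chem. Inf. Comput. Sci. **36**, 982 (1996).

[13] C. Delorme and J.-P. Tillich, European J. Combin. **19**, 307 (1998).

[14] R. Grigorchuk, P.-H. Leemann and T. Nagnibeda, arXiv:1502.06722, and the work of A. C. Balram and D. Dhar cited there.

[15] B. Bollobás and W. Fernandez de la Vega, Combinatorica **2**, 125 (1982).

[16] Y. Bilu and N. Linial, Combinatorica **26**, 495 (2006).

[17] T. Sunada, Ann. of Math. **121**, 169 (1985).
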